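# HOW ACCURATELY MUST THE KNOWN SURVIVAL FUNCTION BE KNOWN? A SHARP LOWER BOUND FOR EVERY FIXED PRIOR

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ has survival function $(1-F)(1-G)$. The Bayes estimator of $G$ is computed as if $F$ were a given continuous, strictly increasing $F_0$, although $F$ is only within Kolmogorov distance $\varepsilon$ of $F_0$. We study the worst-case integrated absolute error, stopped at the median $\tau$ of $F_0$, over all $G$ with $G(\tau)\le 1/2$. The estimator of Rojo and Samaniego has risk $O(\varepsilon+n^{-1/2})$. No prior that is held fixed as $n$ grows can match this. For $\varepsilon=n^{-b}$ with $0<b\le 1/2$, the best rate attainable by a fixed prior is exactly
$$n^{-(1-\sqrt{1-b})}.$$
In particular, an error of order $n^{-1/2}$ in $F_0$ limits Bayes estimators to the rate $n^{-0.2928\ldots}$. The lower bound holds for arbitrary priors on $G$, and an explicit prior attains it.

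*Key words and phrases:* Uniform stochastic ordering, Bayesian nonparametrics, robustness, lower bound, taut string.

## 1 Introduction

Shyamalkumar (1996a) considered the estimation of $G$ from a sample with survival function $\bar F_0\bar G$, where $F_0$ is known and $\bar G=1-G$. In the continuous case the generalized maximum likelihood estimator is inconsistent, see also Rojo and Samaniego (1991). He showed that the Bayes estimator under a Dirichlet prior is inconsistent too. In Shyamalkumar (1996b) a different prior restores consistency on a large set of distributions. This raises the question of how much a better prior can achieve.

Two remarks in the first of these reports suggest a standard of comparison. One is that $F_0$ is treated as known because it has been estimated accurately enough in a controlled experiment. The other is that the estimator of Rojo and Samaniego (1993) is never farther from the true sampling distribution than the empirical distribution is. For that estimator an error $\varepsilon$ in $F_0$ costs only $O(\varepsilon)$, so an accuracy of $n^{-1/2}$ is enough. We ask what accuracy is enough for a Bayes estimator.

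Let $R_n(\varepsilon)$ be the worst-case risk, defined in the next section, when $F_0$ is wrong by at most $\varepsilon$. Suppose that a fixed prior has $R_n(0)=O(n^{-a})$, where $0<a<1/2$. We prove that $R_n(\varepsilon)$ is then at least of the order
$$\min\{1,\ \varepsilon(n\varepsilon)^{a/(1-a)}\},$$
whenever this is of larger order than $n^{-1/2}$. For $a\le 1-1/\sqrt2$ we construct a prior with $R_n(\varepsilon)=O(n^{-a}+\varepsilon(n\varepsilon)^{a/(1-a)})$ for all $\varepsilon$ at once. Balancing the two terms gives the exponent in the abstract.

There is a substantial literature on Bayes procedures under a wrong model. Berk (1966) and Kleijn and van der Vaart (2006) show, under conditions on the prior, that the posterior approaches a Kullback-Leibler projection. Owhadi and Scovel (2017) study the qualitative robustness of posteriors in the sense of Hampel (1971). Closest in spirit are the examples of Ritov, Bickel, Gamst and Kleijn (2014), in which every prior fails for some linear functional, or under some stopping rule, in a Gaussian model. Here the loss is fixed in advance and the sampling is i.i.d. We know of no earlier determination of the best robust rate over all priors in this problem.

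The second section fixes the notation. The third proves the lower bound, and the fourth constructs the prior that attains it and explains the exponent.

## 2 Pre-requisites

### 2.1 The Risk

We assume that $F_0$ is continuous and strictly increasing on $[0,\infty)$. After the change of time $t\mapsto F_0(t)$, all distributions live on $[0,1)$, $F_0$ is uniform and $\tau=1/2$. Let $H_G$ have survival function $(1-t)\bar G(t)$, so that
$$dH_G=\bar G(t)\,dt+(1-t)\,dG(t).\tag{1}$$
We write $\|\cdot\|$ for the supremum norm, $Hf$ for $\int f\,dH$, and $H_n$ for the empirical distribution of the sample $Z_1,\dots,Z_n$. Put $O=(1/2,1)$ and $\mathcal G=\{G:G(1/2)\le1/2\}$. The loss is
$$L(G,G')=\int|G(t\wedge\tau)-G'(t\wedge\tau)|\,dF_0(t)=\int_0^{1/2}|G-G'|\,dt+\tfrac12|G(\tfrac12)-G'(\tfrac12)|.$$

A prior $\Pi$ is any Borel probability on the distributions $G$. It need not be carried by $\mathcal G$, and it does not depend on $n$. Let $\mathbb P$ be the joint law under which $G\sim\Pi$ and the $Z_i$ are i.i.d. from $H_G$. The Bayes estimator $\hat G_n$ is the mean of any version of the posterior that is carried by the weak support of $\Pi$. Its risk is
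$$R_n(\varepsilon)=\sup\{E_{F,G}\,L(\hat G_n,G):\ G\in\mathcal G,\ \|F-F_0\|\le\varepsilon\},$$
where $E_{F,G}$ refers to a sample from $\bar F\bar G$. We call $\hat G_n$ consistent on $\mathcal G$ if $E_{F_0,G}L(\hat G_n,G)\to0$ for each $G\in\mathcal G$.

Besides the inequalities of Hoeffding and Pinsker, we use two standard bounds.

**Fact 2.1** (Massart, 1990) *For a sample from any $H$, $P(\|H_n-H\|>x)\le2e^{-2nx^2}$.*

**Fact 2.2** (Cover and Thomas, 2006, Section 11.2) *If $\hat p$ is the vector of relative frequencies in $j$ draws from a law $p$ on $N$ points, then $P(\mathrm{KL}(\hat p\|p)>x)\le(j+1)^Ne^{-jx}$.*

### 2.2 The Estimator of Rojo and Samaniego

This estimator of $\bar G(t)$ is $\inf_{v\le t}\bar H_n(v)/(1-v)$. Taking a running infimum does not increase supremum distances and leaves $\bar G$ unchanged. Hence the error on $[0,1/2]$ is at most $2\|H_n-H_G\|$. The sampling distribution is within $\varepsilon$ of $H_G$, so Fact 2.1 gives the risk $O(\varepsilon+n^{-1/2})$.

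## 3 Bayesian Estimator : Arbitrary Prior

### 3.1 Introduction

Until Theorem 3.1 we assume that
$$\Pi\{G(1/2)\le\eta\}>0\quad\text{for every }\eta>0.\tag{2}$$
Consistency on $\mathcal G$ implies (2). Indeed, if (2) fails, the weakly closed set $\{G(1/2)\ge\eta\}$ contains the support of $\Pi$, and $\hat G_n(1/2)\ge\eta$ for every sample.

Let $u>0$ be a small absolute constant, chosen in the proof of Lemma 3.1. Put $\gamma=u/100$ and $B=\lceil u^{-2}\rceil$. In this section $C$ denotes an absolute constant that does not depend on $u$. We consider positive integers $j=j_n$ and $k=k_n$ such that
$$k^2/j\to0,\qquad j\le n/32,\qquad j^2/n\to\infty,\qquad kR_j(0)\le u/96.\tag{3}$$

Let $\xi$ be the triangular wave with $k$ periods on $[0,1/2]$ which takes the values $0,1,0,-1,0$ at successive quarter periods. Set $\xi=0$ on $O$. Then $\int\xi=0$, $\int\xi^2=1/6$ and $|\xi'|\le8k$. Integration by parts gives
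$$|H_G\xi-H_{G'}\xi|\le8kL(G,G').\tag{4}$$

Divide $[0,1/2]$ into $K=4kB$ equal intervals. These intervals and $O$ will be called *cells*, and $|c|$ is the length of the cell $c$. Let $\xi_0$ be the step function whose value $\xi_0(c)$ on $c$ is the average of $\xi$ over $c$. Then $\|\xi-\xi_0\|\le u^2$. Define
$$r_c=|c|\bigl(1+\tfrac12\xi_0(c)\bigr),\qquad \Lambda(G)=\sum_c r_c\log\frac{H_G(c)}{|c|}.$$
The $r_c$ sum to one and are multiples of $1/(32kB^2)$. With $\psi(x)=x-1-\log x\ge0$ we have
$$\Lambda(G)=\tfrac12H_G\xi_0-\sum_cr_c\,\psi\bigl(H_G(c)/|c|\bigr).\tag{5}$$

### 3.2 Three Lemmas

The first lemma shows that accuracy at sample size $j$ forces the prior to charge distributions that oscillate like $\xi$.

**Lemma 3.1** *Under (2) and (3), $\Pi\{\Lambda\ge2\gamma\}\ge e^{-\gamma j/2}$ for all large $n$.*

PROOF. Let $p=1+u+u\xi$ on $[0,1/2]$ and $p=1-u$ on $O$. This is a probability density with $|p-1|\le2u$, so $\int p\log p\le4u^2$.

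Given $G_1$ with $G_1(1/2)\le u^2$, let $P$ have density $p$ on $[0,1/2]$ and the same conditional law on $O$ as $H_{G_1}$. The ratio $\bar P(t)/(1-t)$ is nonincreasing on $[0,1/2]$, because $p\ge1$ there. It equals $1-u$ at $1/2$ and is proportional to $\bar G_1$ afterwards. Hence $P=H_{G_0}$ for some $G_0\in\mathcal G$. By (1),
$$dP\le(1-u^2)^{-1}p\,dH_{G_1}.$$

Put $\pi_0=\Pi\{G(1/2)\le u^2\}$, and draw $G_1$ from $\Pi$ conditioned on this event. Draw $Z_1,\dots,Z_j$ from $P$, and then draw $G$ from the posterior. The law $J$ of $(Z_1,\dots,Z_j,G)$ satisfies
$$\frac{dJ}{d\mathbb P}\le\pi_0^{-1}(1-u^2)^{-j}\prod_{i\le j}p(Z_i).$$
Let $\hat p_c$ be the relative frequency of the cell $c$. Let $A$ be the event that $\sum\log p(Z_i)\le5u^2j$ and $|\hat p_c/|c|-1|\le3u$ for all $c$. Since $K^2/j\to0$, Chebyshev's inequality gives $J(A)\to1$. Moreover,
$$dJ/d\mathbb P\le\pi_0^{-1}e^{7u^2j}\quad\text{on }A.\tag{6}$$
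By (6) and Fact 2.2, with the divergence computed on the cells,
$$J\bigl(A,\ \mathrm{KL}(\hat p\|H_G)>8u^2\bigr)\le\pi_0^{-1}(j+1)^{K+1}e^{-u^2j}\to0.$$

For $x>0$ and $1/2\le y\le2$ we have $\psi(xy)\le C\{\psi(x)+(y-1)^2\}$. For $x\in[1/4,4]$ this follows from Taylor's formula, and for other $x$ from $\psi(xy)\le C\psi(x)$. Take $x=H_G(c)/\hat p_c$ and $y=\hat p_c/|c|$, and note that on $A$ we have $\sum_c\hat p_c\psi(H_G(c)/\hat p_c)=\mathrm{KL}(\hat p\|H_G)$. It follows that the sum in (5) is at most $Cu^2$ with $J$-probability tending to one.

Since $P\xi=u/6$, (3) and (4) give
$$E_J\,H_G\xi\ge u/6-8kR_j(0)\ge u/12.$$
As $H_G\xi\le1$, we get $J(H_G\xi\ge u/24)\ge u/24$. Thus by (5), for large $n$,
$$J\bigl(A,\ \Lambda\ge u/48-Cu^2\bigr)\ge u/48.$$
Fix $u$ so small that $u/48-Cu^2\ge2\gamma$ and $8u^2\le\gamma/2$. Then (6) yields $\Pi\{\Lambda\ge2\gamma\}\ge\pi_0e^{-7u^2j}u/48$, which eventually exceeds $e^{-\gamma j/2}$. □

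Let $m$ be the least multiple of $32kB^2$ with $m\ge j$, and put $s=m/n$. For large $n$ we have $m\le2j$ and $s\le1/16$. The numbers $m_c=mr_c$ are integers. For $G$ with $\Lambda(G)\ge\gamma$, write $H=H_G$ and define
$$H'=(1-s)H+sQ,\qquad Q=\sum_cr_c\,H(\cdot\mid c).$$
The second lemma shows that $H'$ arises from a change of order $s$ in $G$ and a change of order only $s/k$ in $F_0$.

**Lemma 3.2** *Let $\Lambda(G)\ge\gamma$. Then $H(c)\ge|c|/2$ for every cell. Further, $\bar H'=\bar F\bar G'$ for distributions $F$ and $G'\in\mathcal G$ with*
$$\|F-F_0\|\le5s/k,\qquad G(1/2)-G'(1/2)\ge\gamma s.$$

PROOF. On the cells,
$$\mathrm{KL}(r\|H)=\mathrm{KL}(r\|F_0)-\Lambda(G)\le\tfrac14\int\xi_0^2\le\tfrac1{24}.$$
Since $r_O=1/2$, Pinsker's inequality gives $H(O)\ge1/4$. Thus $G\in\mathcal G$, and (1) gives $H(c)\ge|c|/2$.

Let $X\sim G$ and $Y\sim F_0$ be independent. Then $\xi_0(X\wedge Y)=\xi_0(Y)$ unless $X\le1/2$, and $E\xi_0(Y)=0$. Hence $H\xi_0\le2G(1/2)$, and (5) gives $G(1/2)\ge\gamma$.

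Put $s'=s(1+2/k)$ and $G'=(1-s')G+s'G(\cdot\mid O)$. Then $G'\in\mathcal G$ and $G(1/2)-G'(1/2)\ge\gamma s$. For $t\le1/2$,
$$(1-t)\bar G'(t)=(1-s')\bar H(t)+s'(1-t)\ge1/4.$$
Also $|Q(t)-t|\le1/(2k)$, because $Q$ and $F_0$ give the same mass to each period of $\xi$. Using $\bar H(t)\le1-t$ and $s'\ge s$, we obtain
$$\bar H'(t)\le(1+2s/k)(1-t)\bar G'(t),\qquad|\bar H'(t)-(1-t)\bar G'(t)|\le\frac{5s}{2k}.\tag{7}$$

Define $\bar F=\bar H'/\bar G'$ on $[0,1/2]$. On this interval $dG'=(1-s')dG$ and $dH'\ge(1-s)(1-t)dG$. Since $(1-s')(1+2s/k)\le1-s$, the first inequality in (7) gives
$$d\bar F(t)=\frac{\bar H'(t-)\,dG'(t)-\bar G'(t-)\,dH'(t)}{\bar G'(t)\bar G'(t-)}\le0.$$
This includes $t=0$, where the left limits equal one. For $t>1/2$ put $\bar F(t)=2(1-t)\bar F(1/2)$. Then $F$ is a distribution. The conditional laws of $H'$ and $G'$ on $O$ are those of $H$ and $G$, so $\bar H'=\bar F\bar G'$ everywhere. The second inequality in (7), with $\bar G'\ge1/2$ on $[0,1/2]$, gives $\|F-F_0\|\le5s/k$. □

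The third lemma allows us to replace $m$ observations in prescribed cells by i.i.d. sampling.

**Lemma 3.3** *Let $\Lambda(G)\ge\gamma$. On vectors of cell counts, let $P_1$ be the law of $(m_c)+\mathrm{Mult}(n-m,H)$ and let $P_2=\mathrm{Mult}(n,H')$. For large $n$, uniformly in $G$, there is a set $E$ with $P_2(E)\ge0.9$ on which $P_2\le2e^{CKs}P_1$.*

PROOF. Under both laws the count $N_c$ has mean $\mu_c=nH'(c)$ and variance at most $\mu_c$. Hence
$$E=\Bigl\{\sum_c(N_c-\mu_c)^2/\mu_c\le10(K+1)\Bigr\}$$
has probability at least $0.9$ under both. By Lemma 3.2, $\mu_c\ge n/(4K)$ and $m_c\le3s\mu_c\le\mu_c/4$. Since $K^2/n\to0$, for large $n$ we have $N_c\ge\mu_c/2$ for all $c$ on $E$.

The multinomial formula and $\sum N_c=n$ show that on $E$ the ratio $P_1(N)/P_2(N)$ is proportional to $\exp\sum_cg_c(N_c)$, where
$$g_c(x)=\sum_{i=0}^{m_c-1}\log(x-i)-x\log\frac{\mu_c}{\mu_c-m_c}.$$
Comparison of a sum with an integral gives
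$$|g_c'(\mu_c)|\le\frac1{\mu_c-m_c}-\frac1{\mu_c}\le\frac{Cs}{\mu_c}.$$
For $x\ge\mu_c/2$ we also have $|g_c''(x)|\le16m_c/\mu_c^2\le Cs/\mu_c$. By Taylor's formula, $\sum_c|g_c(N_c)-g_c(\mu_c)|\le CKs$ on $E$. Thus any two values of $P_1/P_2$ on $E$ differ by a factor of at most $e^{CKs}$. One of these values is at least $0.9$, because $P_1(E)\ge0.9$. □

### 3.3 The Lower Bound

**Proposition 3.1** *Under (2) and (3), for all large $n$,*
$$R_n\Bigl(\frac{10j}{kn}\Bigr)\ge\frac{\gamma j}{8n}.$$

PROOF. Choose a list of cells $c_1,\dots,c_m$ in which $c$ occurs $m_c$ times. Let $\mathbb P^*$ be $\mathbb P$ conditioned on $\{Z_i\in c_i,\ i\le m\}$, an event of positive probability by Lemma 3.1. Under $\mathbb P^*$ the law of $G$ is $\Pi^*(dG)\propto e^{m\Lambda(G)}\Pi(dG)$. Lemma 3.1 gives
$$\Pi^*\{\Lambda<\gamma\}\le e^{-\gamma m+\gamma j/2}\to0.\tag{8}$$

We have conditioned on an event determined by the data. Therefore $\hat G_n$ is still the conditional mean of $G$ given the sample under $\mathbb P^*$. Given $G$, the last $n-m$ observations are i.i.d. from $H_G$. Put
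$$T=1-\frac2{n-m}\sum_{i>m}I\{Z_i\in O\}.$$
By Hoeffding's lemma, $E^*e^{\lambda(T-G(1/2))}\le e^{\lambda^2/(2(n-m))}$ for all real $\lambda$. By the conditional Jensen inequality the same bound holds for $T-\hat G_n(1/2)$. So the event $W=\{|\hat G_n(1/2)-G(1/2)|>\gamma s/2\}$ satisfies
$$\mathbb P^*(W)\le4e^{-(n-m)\gamma^2s^2/32}\le4e^{-\gamma^2ms/64}.\tag{9}$$

Now draw $G$ from $\Pi^*$ and, if $\Lambda(G)\ge\gamma$, draw an i.i.d. sample from $H'$. Call the resulting subprobability $\mathbb P'$. Both $\mathbb P'$ and $\mathbb P^*$ are absolutely continuous with respect to $\mathbb P$. We may therefore take $\hat G_n$ to be symmetric in the observations, and then (9) is unaffected by a random permutation of the sample. After this permutation, the two laws of the sample agree given $G$ and the cell counts. Hence (8), (9) and Lemma 3.3 give
$$\mathbb P'(W^c)\ge0.9-o(1)-8\exp\{CKs-\gamma^2ms/64\}.$$
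By (3), $K/m\to0$ and $ms\to\infty$. So $\mathbb P'(W^c)\ge1/2$ for large $n$.

By Lemma 3.2, the sample under $\mathbb P'$ comes from $\bar F\bar G'$, with $G'\in\mathcal G$ and $\|F-F_0\|\le10j/(kn)$. On $W^c$ we have $\hat G_n(1/2)-G'(1/2)\ge\gamma s/2$, so that $L(\hat G_n,G')\ge\gamma s/4$. The worst-case risk is at least the average risk, which is at least $\gamma s/8$. □

For $0<a<1/2$ define
$$\omega_n(\varepsilon)=\varepsilon(n\varepsilon)^{a/(1-a)}=n^{-1}(n\varepsilon)^{1/(1-a)}.$$

**Theorem 3.1** *Let $\Pi$ be any prior.*

1. *Suppose that $R_n(0)=O(n^{-a})$ with $0<a<1/2$. There is $c>0$ such that, whenever $\sqrt n\,\omega_n(\varepsilon_n)\to\infty$,*
$$R_n(\varepsilon_n)\ge c\min\{1,\omega_n(\varepsilon_n)\}\quad\text{for all large }n.$$
2. *If $\hat G_n$ is consistent on $\mathcal G$, then $\liminf_nR_n(\varepsilon)\ge\gamma/256$ for every $\varepsilon>0$.*

PROOF. In both cases (2) holds. For the first part let $R_j(0)\le Aj^{-a}$, and take
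$$j=\lfloor\theta n\min\{1,\omega_n(\varepsilon_n)\}\rfloor,\qquad k=\lfloor uj^a/(96A)\rfloor,$$
with $0<\theta\le1/32$. Then (3) holds, and for large $n$
$$\frac{10j}{kn}\le\frac{1920A}{u}\,\frac{j^{1-a}}n\le\frac{1920A}{u}\,\theta^{1-a}\varepsilon_n.$$
Choose $\theta$ so that the right side is at most $\varepsilon_n$, and apply Proposition 3.1.

For the second part take $k=\lceil1/\varepsilon\rceil$ and $j=\lfloor n/32\rfloor$. The last condition in (3) was used only to bound the risk averaged over the random $G_0$ of Lemma 3.1. For fixed $k$ the law of $G_0$ does not depend on $j$, so this average tends to zero by bounded convergence. Thus the conclusion of Proposition 3.1 again holds. □

## 4 Bayesian Estimator : A Prior Attaining the Bound

### 4.1 The Estimator

Fix $0<a<1/2$ and put $\kappa=(1-a)/a>1$. Constants in this section depend only on $a$. Let $D$ be the set of dyadic rationals in $(0,1/2]$. If $x\in D$ has denominator $q$ in lowest terms, put $w(x)=q^\kappa$.

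Under $\Pi_0$ let $\Delta_x$, $x\in D$, be independent, with Laplace densities $\frac12w(x)e^{-w(x)|\cdot|}$. Since $\sum1/w(x)<\infty$, we have $\|\Delta\|_1=\sum|\Delta_x|<\infty$ almost surely. Define
$$f_\Delta=\sum_{x\in D}\Delta_xI_{[0,x]},\qquad h_\Delta=e^{f_\Delta}\Big/\int_0^1e^{f_\Delta},$$
and let $H_\Delta$ have density $h_\Delta$. Put
$$S(\Delta)=\inf_{0<t\le1/2}\Bigl\{f_\Delta(t)-\log\Bigl(\frac1{1-t}\int_t^1e^{f_\Delta}\Bigr)\Bigr\}.$$
The function $S$ is concave and is 1-Lipschitz for $\|\cdot\|_1$. It is positive when $\Delta_{1/2}>0$ and the other coordinates vanish, so $\Pi_0\{S\ge0\}>0$.

If $S(\Delta)\ge0$, then $\bar G_\Delta(t)=\bar H_\Delta(t)/(1-t)$ is nonincreasing on $[0,1/2]$. Spread the remaining mass of $G_\Delta$ uniformly on $O$. Our prior $\Pi_a$ is the law of $G_\Delta$ under $\Pi_0(\cdot\mid S\ge0)$.

Up to a term free of $\Delta$, the log-likelihood is $l(\Delta)=\sum_i\log h_\Delta(Z_i)$. It is concave, and
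$$\partial l/\partial\Delta_x=n\{H_n(x)-H_\Delta(x)\},\qquad|l(\Delta)-l(\Delta')|\le n\|\Delta-\Delta'\|_1.\tag{10}$$
We use the posterior given by Bayes' formula, which is defined for every sample.

### 4.2 The Upper Bound

Fix a sample and $G_0\in\mathcal G$, and put
$$H_0=H_{G_0},\qquad\delta=\max\{\|H_n-H_0\|,n^{-1/2}\},\qquad\omega=\omega_n(\delta)=\delta(n\delta)^{1/\kappa}.$$
Then $\delta\le\omega$ and $n^{1/\kappa}\le n\omega^2$. In the two lemmas below we assume that $\omega$ is smaller than a suitable constant. This also forces $n$ to be large.

Let $D_n=\{x\in D:w(x)\le4n\}$. Its size $d$ satisfies $d\le4n\omega^2$. We identify $\mathbb R^{D_n}$ with the sequences that vanish off $D_n$. On this space $l$ is bounded above, so $\sum w(x)|U_x|-l(U)$ has a minimizer $\tilde U$. Let $\Psi(U)$ be the excess of this convex function over its minimum. Write $\tilde h=h_{\tilde U}$, $\tilde H=H_{\tilde U}$ and $\sigma_x=n\{H_n(x)-\tilde H(x)\}$. The conditions for a minimum are
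$$|\sigma_x|\le w(x),\qquad\sigma_x\tilde U_x=w(x)|\tilde U_x|,\tag{11}$$
and they hold trivially for $x\notin D_n$. By (11), for $U\in\mathbb R^{D_n}$,
$$\Psi(U)=n\,\mathrm{KL}(\tilde H\|H_U)+\sum_x\{w(x)|U_x|-\sigma_xU_x\}\ge n\,\mathrm{KL}(\tilde H\|H_U).\tag{12}$$

The minimization ignored the order constraint. The next lemma shows that the constraint is nevertheless nearly satisfied.

**Lemma 4.1** *There is $U^+\in\mathbb R^{D_n}$ with $S(U^+)\ge4\omega$ and $\Psi(U^+)\le Cn\omega^2$.*

PROOF. We first show that $S(\tilde U)\ge-24\omega$. Fix $t\in(0,1/2]$. Let $(x,y]$ be the largest subinterval of $(0,1]$ containing $t$ on which $\tilde h\le\tilde h(t)$. If $y=1$, the average of $\tilde h$ over $(t,1)$ is at most $\tilde h(t)$, and there is nothing to prove.

Otherwise $\tilde h$ jumps up at $y$, and it jumps down at $x$ unless $x=0$. With the convention $w(0)=0$, (11) gives
$$\tilde H(y)=H_n(y)+w(y)/n,\qquad\tilde H(x)\le H_n(x)-w(x)/n.$$
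At least one of $x,y$ has denominator at least $1/(y-x)$, so $w(x)+w(y)\ge(y-x)^{-\kappa}$. By (1), $H_0(y)-H_0(x)\ge\bar G_0(y)(y-x)$. Therefore
$$\tilde h(t)\ge\frac{\tilde H(y)-\tilde H(x)}{y-x}\ge\bar G_0(y)-\frac{2\delta-(y-x)^{-\kappa}/n}{y-x}\ge\bar G_0(y)-4\omega.$$
For the last step, note that the numerator is positive only if $1/(y-x)<(2n\delta)^{1/\kappa}$.

In particular $\tilde h(t)\ge1/4$. The average of $\tilde h$ over $(y,1)$ is at most $\bar G_0(y)+2\delta\le\tilde h(t)+6\omega$, and $\tilde h\le\tilde h(t)$ on $(t,y]$. So the average over $(t,1)$ is at most $(1+24\omega)\tilde h(t)$, as required.

Obtain $U^+$ by adding $\rho=448\omega\le1$ to the coordinate of $\tilde U$ at $1/2$. By (11), $\tilde H(O)\ge1/4-\delta-2^\kappa/n\ge1/8$. For each $t\le1/2$, the change multiplies the ratio of the average over $(t,1)$ to the value at $t$ by at most
$$1-(1-e^{-\rho})\tilde H(O)\le1-\rho/16.$$
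Hence $S(U^+)\ge-24\omega+\rho/16=4\omega$. By (12) and Hoeffding's lemma, $\Psi(U^+)\le n\rho^2/8+2^{\kappa+1}\rho\le Cn\omega^2$. □

**Lemma 4.2** *The posterior expectation of $\|H_\Delta-\tilde H\|$ is at most $C\omega$.*

PROOF. Write $\Delta=U+V$, where $U\in\mathbb R^{D_n}$ and $V$ vanishes on $D_n$. Put $v=\|V\|_1$, and let $E_0$ denote expectation under $\Pi_0$. Then
$$E_0v=\sum_{x\notin D_n}\frac1{w(x)}\le Cn^{1/\kappa-1}\le C\omega^2,\qquad E_0e^{3nv}=\prod_{x\notin D_n}\Bigl(1-\frac{3n}{w(x)}\Bigr)^{-1}\le e^{Cn\omega^2}.\tag{13}$$
The posterior is proportional to
$$e^{-\Psi(U)}\,e^{l(U+V)-l(U)}\,I\{S(U+V)\ge0\}\,dU\,\Pi_0(dV).\tag{14}$$
Let $M=\int_{S(U)\ge2\omega}e^{-\Psi(U)}dU$, which is finite and, by Lemma 4.1, positive. With $\Pi_0$-probability at least $1/2$ we have $v\le2E_0v\le2\omega$. So by (10) and (13) the total mass of (14) is at least $\frac12Me^{-Cn\omega^2}$.

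Now fix $V$. Put $\theta=\omega/(4\omega+v)\le1/4$ and $U'=(1-\theta)U^++\theta U$. If $S(U+V)\ge0$, then $S(U)\ge-v$. Concavity of $S$ and convexity of $\Psi$ then give
$$S(U')\ge3\omega-\theta v\ge2\omega,\qquad\Psi(U')\le\Psi(U^+)+\tfrac14\Psi(U).$$
Changing variables from $U$ to $U'$,
$$\int_{S(U+V)\ge0}e^{-\Psi(U)/4}\,dU\le e^{\Psi(U^+)}\theta^{-d}M\le e^{\Psi(U^+)}4^de^{nv}M,$$
where we used $d\le4n\omega$. By (10) and (13), the integral of $\exp\{\frac34\Psi(U)+nv\}$ against (14) is thus at most $Me^{Cn\omega^2}$.

Dividing by the total mass and using Jensen's inequality, we find that $\Psi(U)/n$ and $v$ have posterior expectations at most $C\omega^2$. Finally $\|H_\Delta-H_U\|\le v$, while (12) and Pinsker's inequality give $\|H_U-\tilde H\|^2\le\Psi(U)/(2n)$. □

**Theorem 4.1** *Let $0<a<1/2$. Under the prior $\Pi_a$, for every sample and every $G_0\in\mathcal G$,*
$$E[L(G,G_0)\mid Z_1,\dots,Z_n]\le C\Bigl\{n^{-a}+\omega_n\bigl(\|H_n-H_{G_0}\|\vee n^{-1/2}\bigr)\Bigr\}.\tag{15}$$
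*If $a\le1-1/\sqrt2$, then $R_n(\varepsilon)\le C\{n^{-a}+\omega_n(\varepsilon)\}$ for all $n$ and all $\varepsilon\ge0$.*

PROOF. Since $L\le1$, we may assume that $\omega$ is small. Choose a power of two $q$ with $n^a\le q<2n^a$. By (11), $|\tilde H-H_n|\le q^\kappa/n$ at the positive multiples of $1/q$ in $[0,1/2]$. On each interval of this grid, monotonicity bounds $|\tilde H-H_n|$ by $q^\kappa/n$ plus the $H_n$-mass of the interval, the first interval being taken to include $0$. Since $a\kappa-1=-a$,
$$\int_0^{1/2}|\tilde H-H_n|\,dt+|\tilde H(\tfrac12)-H_n(\tfrac12)|\le\frac{2q^\kappa}n+\frac1q\le Cn^{-a}.$$
On $[0,1/2]$ we have $|G_\Delta-G_0|\le2|H_\Delta-H_0|$. Lemma 4.2 and $\delta\le\omega$ now give (15).

By convexity, the right side of (15) also bounds $L(\hat G_n,G_0)$. If $\|F-F_0\|\le\varepsilon$, Fact 2.1 gives $E_{F,G_0}\,\omega_n(\delta)\le C\{\omega_n(\varepsilon)+\omega_n(n^{-1/2})\}$. Finally,
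$$\omega_n(n^{-1/2})=n^{-(1-2a)/(2-2a)},$$
and this is at most $n^{-a}$ when $a\le1-1/\sqrt2$. □

**Corollary 4.1** *Let $0<b<3/4$ and $a=1-\sqrt{1-b}$. No prior has $R_n(n^{-b})=o(n^{-a})$. If $b\le1/2$, the prior $\Pi_a$ has $R_n(n^{-b})=O(n^{-a})$.*

PROOF. Here $a<1/2$, and $1-b=(1-a)^2$ gives $\omega_n(n^{-b})=n^{-a}$. A prior with $R_n(n^{-b})=o(n^{-a})$ would have $R_n(0)=O(n^{-a})$, and Theorem 3.1 would then give $R_n(n^{-b})\ge cn^{-a}$, a contradiction. If $b\le1/2$, then $a\le1-1/\sqrt2$ and Theorem 4.1 applies. □

### 4.3 Discussion and heuristics

The exponent has a simple explanation. An estimator with accuracy $j^{-a}$ at sample size $j$ must be able to detect a ripple of frequency $k\approx j^a$ in the density. Add such a ripple to $F_0$. The constraint lets the posterior follow the peaks but not the troughs, and so the posterior invents mass for $G$. The same one-sidedness underlies the inconsistency of the maximum likelihood estimator.

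Now continue the sample up to size $n$ with observations that agree with the posterior. The estimate hardly moves. The ripple is diluted to Kolmogorov size $\varepsilon\approx j/(kn)$, while the error is diluted only to $j/n$. Eliminating $j$ gives $\omega_n(\varepsilon)$.

Several tools above are borrowed. The comparison of likelihoods in Lemma 3.1 is of the kind introduced by Schwartz (1965). The fact that selection on the data leaves a posterior unchanged is discussed by Dawid (1994), and it also drives the stopping rule example of Ritov et al. (2014). The conditions (11) describe a taut string, see Mammen and van de Geer (1997) and Davies and Kovac (2004). Laplace priors on successive differences occur in the Bayesian fused lasso of Kyung, Gill, Ghosh and Casella (2010).

## 5 Concluding Remarks

A better prior can remove the inconsistency found by Shyamalkumar (1996a), but no fixed prior has the stability of the estimator of Rojo and Samaniego. For $a\le1-1/\sqrt2$, Theorems 3.1 and 4.1 determine the order of the least possible sensitivity to $F_0$ among priors with accuracy $n^{-a}$. The lower bound remains true if $L$ is replaced by the Kolmogorov distance and $\mathcal G$ by the class of all distributions. In particular, no fixed prior is uniformly root-$n$ consistent when $F_0$ may be wrong by $n^{-b}$ with $b<3/4$.

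The matching upper bound is proved for the loss $L$, the class $\mathcal G$ and $b\le1/2$. We do not know whether the exponent is sharp for $1/2<b<3/4$. The lower bound concerns the worst $F$ in a Kolmogorov ball, and it uses one prior at two sample sizes. It does not cover priors that change with $n$, or analyses that also place a prior on $F$.
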